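# Minimax Prediction after Subset Selection in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear mixed models (LMMs) are fitted with the noise variance profiled out, yet the finite-sample theory for $\ell_0$ selection treats that variance as known. In ordinary best subset selection the distinction is immaterial. This paper shows that in LMMs it changes the rate. We measure regret against the best predictor of the true model, with $s$ of $p$ predictors active, $n_\bullet$ observations, and no restriction on the design or on the size of the parameters. When the noise variance is known, the minimax regret is of order $s\log p$. When it is unknown, the order is
$$s\log p+\frac{n_\bullet}{1+J},\qquad J=\sum_{i=1}^m(n_i-s)_+\min\Big(1,\frac{n_i}{s^2\log p}\Big),$$
where $n_1,\dots,n_m$ are the cluster sizes. These rates are sharp in large samples when $p\ge s^3$ and no cluster dominates $J$. We attain them by comparing subsets in pairs through a restricted likelihood. We also show that maximum likelihood pays an extra term, and find the exact subset size at which its profiled objective becomes unbounded.

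## 1 Introduction

A principal use of linear mixed models (LMMs) is prediction for individual clusters, such as patients, schools, or small areas. The prediction shrinks each cluster's data toward a common fit, by an amount that depends on how much of the variation is noise. When the model is selected from many candidates, noise must be told apart from random effects that have yet to be identified.

Given responses $\mathbf y_i\in\mathbb R^{n_i}$ and predictor matrices $\mathbf X_i\in\mathbb R^{n_i\times p}$, consider the model
$$\mathbf y_i=\mathbf X_i(\boldsymbol\beta+\mathbf u_i)+\boldsymbol\varepsilon_i,\quad \mathbf u_i\sim\mathrm N\{\mathbf 0,\sigma^2\operatorname{diag}(\boldsymbol\gamma)\},\quad\boldsymbol\varepsilon_i\sim\mathrm N(\mathbf 0,\sigma^2\mathbf I),\tag{1.1}$$
for $i=1,\dots,m$, with all random terms independent and $n_\bullet=\sum_in_i$. Thompson, Wand and Wang (2025) select the nonzeros of $\boldsymbol\beta$ and $\boldsymbol\gamma$ by $\ell_0$ regularization, admitting a random effect only alongside its fixed effect. Their algorithms profile out $\sigma^2$, and their simulations measure the error in predicting the vector $\boldsymbol\eta$ with blocks $\mathbf X_i(\boldsymbol\beta+\mathbf u_i)$. Their statistical guarantee instead bounds a Kullback–Leibler divergence, for known $\sigma^2$ and parameters in a box. We ask how well $\boldsymbol\eta$ can be predicted after selection, and whether it matters that $\sigma^2$ is unknown.

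Earlier work on prediction with estimated variances is of two kinds. The first gives asymptotic expansions for a fixed model under regularity conditions (Kackar and Harville 1984; Prasad and Rao 1990; Das et al. 2004; Ju et al. 2025). The second gives finite-sample bounds for arbitrary designs, chiefly with $\sigma^2$ known. Bellec and Yang (2020) show that tuning one variance ratio costs $O(\sigma^2)$. For several ratios one can aggregate over a grid (Bellec 2018), at a cost logarithmic in its size, though the obvious grids grow with $n_\bullet$ and the parameter range. Among sparse LMM results, the oracle inequality of Schelldorfer et al. (2011) concerns Kullback–Leibler loss and takes the random effect structure as given.

For sparse linear models (LMs), the question has a simple answer. Best subset selection with $s$ predictors does not use $\sigma^2$, and its total prediction error is $O\{\sigma^2s\log(ep/s)\}$ on every design (Raskutti et al. 2011). An unknown variance matters for testing, and for adapting to $s$ once $s\log p$ is comparable with the sample size (Ingster et al. 2010; Verzelen 2012).

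We find that LMMs behave differently, however many clusters there are. The cost of not knowing $\sigma^2$ is $n_\bullet/(1+J)$, where $J$ measures the information about $\sigma^2$ that survives selection. A cluster of size at most $s$ contributes nothing to $J$. A larger cluster contributes its residual degrees of freedom, at a discount that vanishes only at size $s^2\log p$. Table 1 shows the outcome for equal cluster sizes. To our knowledge, these are the first minimax rates for prediction with both fixed and random effects selected. The upper bounds also cover the global optimum of the subset-constrained profiled likelihood, with an additional term.

| Cluster size $n$ | $\sigma^2$ known | $\sigma^2$ unknown |
|---|---|---|
| $n\ge2s$ | $s\log p$ | $s\log p$ |
| $s<n<2s$ | $s\log p$ | $s^2\log p/(n-s)$ |
| $n\le s$ | $s\log p$ | $n_\bullet$ |

*Table 1: Order of the minimax regret, in units of $\sigma^2$, for $m\ge s^2\log^2p$ clusters of size $n$ and large $p\ge s^3$.*

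Section 2 introduces the estimators, Section 3 states the guarantees, and Section 4 concludes. All proofs are in the appendices.

## 2 Estimation Framework

### 2.1 Objective Function

Set $\boldsymbol\tau=\sigma^2\boldsymbol\gamma$ and $\theta=(\boldsymbol\beta,\boldsymbol\tau,\sigma^2)$. The covariance matrix of the stacked response $\mathbf y$ is then linear in $\theta$:
$$\boldsymbol\Sigma(\theta)=\sigma^2\mathbf I+\sum_{k=1}^p\tau_k\mathbf A_k,\qquad\mathbf A_k=\operatorname{bdiag}(\mathbf x_{1k}\mathbf x_{1k}^\top,\dots,\mathbf x_{mk}\mathbf x_{mk}^\top),$$
where $\mathbf x_{ik}$ is the $k$th column of $\mathbf X_i$. Write $S(\theta)=\operatorname{Supp}(\boldsymbol\beta)\cup\operatorname{Supp}(\boldsymbol\tau)$. For $1\le s\le p$, define
$$\Theta_s=\{\theta\in\mathbb R^p\times\mathbb R_+^p\times(0,\infty):|S(\theta)|\le s\}.$$
The parameters obeying the hierarchy $\operatorname{Supp}(\boldsymbol\gamma)\subseteq\operatorname{Supp}(\boldsymbol\beta)$ are dense in $\Theta_s$. Up to constants, the negative log-likelihood is
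$$l(\theta)=Q(\theta)+\log\det\boldsymbol\Sigma(\theta),\qquad Q(\theta)=(\mathbf y-\mathbf X\boldsymbol\beta)^\top\boldsymbol\Sigma^{-1}(\theta)(\mathbf y-\mathbf X\boldsymbol\beta).$$
The best predictor under $\theta$ is
$$\boldsymbol\eta(\theta)=\operatorname E_\theta[\boldsymbol\eta\mid\mathbf y]=\mathbf y-\sigma^2\mathbf a(\theta),\qquad\mathbf a(\theta)=\boldsymbol\Sigma^{-1}(\theta)(\mathbf y-\mathbf X\boldsymbol\beta).\tag{2.1}$$

In an LM, the likelihood stays bounded until $s=n_\bullet$. In an LMM, the threshold is set by the largest clusters alone.

**Proposition 1.** *Suppose $\mathbf X$ has a Lebesgue density and $\mathbf y$ follows (1.1) given $\mathbf X$. Let $n_{\max}$ be the largest cluster size and $m_{\max}$ the number of clusters of that size. Then, almost surely, $\inf_{\Theta_s}l=-\infty$ if and only if*
$$s\ge n_{\max}+m_{\max}-1.$$
*The same holds under the hierarchy constraint.*

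*Proof.* See Appendix A. ∎

With 100 clusters of size ten the threshold is 109, and adding one observation lowers it to 11. Once $p$ reaches the threshold, the $\ell_0$ penalized profile likelihood without a box is unbounded for every penalty level, even if $\mathbf y$ lies outside the column space of $\mathbf X$. The proof uses an existence criterion of the kind developed by Demidenko and Massam (1999) and Birkes and Wulff (2003).

### 2.2 Pairwise Restricted Likelihood

The degeneracy arises because fixed effects can fit a few directions exactly, and the determinant then rewards a small variance in those directions. Restricted likelihood (Patterson and Thompson 1971) discards such directions. Different subsets discard different ones, however, so their restricted likelihoods are not comparable.

We therefore choose the discarded directions separately for each pair of candidates. For $T\subseteq\{1,\dots,p\}$, let the columns of $\mathbf K_T$ be an orthonormal basis for the orthogonal complement of the columns of $\mathbf X_T$. Define
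$$l_T(\theta)=Q(\theta)+\log\det\{\mathbf K_T^\top\boldsymbol\Sigma(\theta)\mathbf K_T\},$$
where an empty determinant equals one. Each candidate is scored by its worst comparison:
$$\Upsilon(\theta)=\sup_{\theta'\in\Theta_s}\big\{l_{S(\theta)\cup S(\theta')}(\theta)-l_{S(\theta)\cup S(\theta')}(\theta')\big\}.$$
The *pairwise estimator* is any measurable $\hat\theta\in\Theta_s$ with $\Upsilon(\hat\theta)\le\inf_{\Theta_s}\Upsilon+1$. When $\sigma^2$ is known, we hold it at its true value throughout $\Theta_s$. The score is nonnegative, and Lemma 2 below shows that it is almost surely finite at the true parameter, whatever $s$ is.

Estimation through pairwise comparisons is due to Birgé (2006) and Baraud et al. (2017), among others. Welham and Thompson (1997) compare nested fixed effect models through common error contrasts.

### 2.3 Noise Variance

The vector $\mathbf a(\theta)$ in (2.1) depends only on the distribution of $\mathbf y$. The multiplier $\sigma^2$ can be much harder to estimate, so we also treat it separately. Assume $p\ge3$ from here on, and put
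$$L=s\log p,\quad\nu_i=(n_i-s)_+,\quad w_i=\min\Big(1,\frac{n_i}{sL}\Big),\quad J_i=w_i\nu_i,$$
with totals $\nu=\sum_i\nu_i$ and $J=\sum_iJ_i$.

For $n_i>s$ and $|R|=s$, let $\boldsymbol\Pi_{iR}$ project onto a fixed $s$-dimensional subspace containing $\{\mathbf x_{ik}:k\in R\}$. When $J>0$, define
$$\tilde\sigma^2=\frac1J\min_{|R|=s}\sum_{i:n_i>s}w_i\|(\mathbf I-\boldsymbol\Pi_{iR})\mathbf y_i\|^2,\qquad\tilde{\boldsymbol\eta}=\mathbf y-\tilde\sigma^2\mathbf a(\hat\theta).\tag{2.2}$$
The weights discount small clusters, whose residuals are most affected by the search over $R$.

## 3 Statistical Guarantees

### 3.1 Setup

The design is deterministic, and the data follow (1.1) with parameter $\theta^0\in\Theta_s$ and noise variance $\sigma_0^2$. The regret of a predictor $\hat{\boldsymbol\eta}$ is
$$\operatorname{Reg}(\hat{\boldsymbol\eta})=\frac{\operatorname E\|\hat{\boldsymbol\eta}-\boldsymbol\eta\|^2-\operatorname E\|\boldsymbol\eta(\theta^0)-\boldsymbol\eta\|^2}{\sigma_0^2}=\frac{\operatorname E\|\hat{\boldsymbol\eta}-\boldsymbol\eta(\theta^0)\|^2}{\sigma_0^2}.$$
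By Fatou's lemma, imposing the hierarchy does not change its supremum over $\Theta_s$. The trivial predictor $\mathbf y$ has regret $\sigma_0^2\operatorname{tr}\boldsymbol\Sigma^{-1}(\theta^0)\le n_\bullet$.

Some results require that no cluster dominate $J$:
$$\max_iJ_i\le J/L^2.\tag{3.1}$$
This holds, for example, if each cluster size that occurs is shared by at least $L^2$ clusters. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $C$ denotes a universal constant that may change between appearances.

### 3.2 Upper Bounds

**Theorem 1.** *There is a universal constant $C_0$ such that the pairwise estimator satisfies the following, for every design and every $\theta^0\in\Theta_s$.*

*(a) If $\sigma^2$ is known, then $\operatorname{Reg}\{\boldsymbol\eta(\hat\theta)\}\lesssim L$.*

*(b) If $\sigma^2$ is unknown and $\nu\ge C_0L$, then $\operatorname{Reg}\{\boldsymbol\eta(\hat\theta)\}\lesssim Ln_\bullet/\nu$.*

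*(c) If in addition to the conditions of (b) we have (3.1), then $\operatorname{Reg}(\tilde{\boldsymbol\eta})\lesssim L+n_\bullet/J$.*

*If $\mathbf X$ has columns of unit norm, the same statements hold for any estimator $\hat\theta\in\Theta_s$ with $l(\hat\theta)\le l(\theta^0)$, after replacing $L$ by $L+s\log(1+\|\boldsymbol\gamma^0\|_1)$ where it is displayed in (a)–(c).*

*Proof.* See Appendix B. ∎

The last statement covers subset-constrained maximum likelihood over any box containing the truth, with or without profiling. The size of the box does not enter. If the truth and the estimator are limited to $r\le s$ random effects, the same proof gives (b) with $\nu=\sum_i(n_i-r)_+$.

The additional term for maximum likelihood is real, and it can be as large as the regret of the trivial predictor.

**Proposition 2.** *For all integers $s\ge3$ and $M\ge\max(2,\log s)$, there are a design with $p=s$ unit-norm columns and $n_\bullet=s(M+1)$ observations, and a parameter with $\log(1+\|\boldsymbol\gamma^0\|_1)\asymp M$, for which maximum likelihood with known $\sigma^2$ has regret $\gtrsim sM$.*

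*Proof.* See Appendix C. ∎

On the same data, the pairwise estimator has regret $O(s\log s)$ however large $M$ is.

### 3.3 Minimax Rates

For given $p$, $s$, and cluster sizes, define
$$\mathcal M_{\rm unknown}=\sup_{\mathbf X}\inf_{\hat{\boldsymbol\eta}}\sup_{\theta^0\in\Theta_s}\operatorname{Reg}(\hat{\boldsymbol\eta}),$$
and define $\mathcal M_{\rm known}$ in the same way with $\sigma_0^2$ fixed. Our main result determines both.

**Theorem 2.** *There is a universal constant $p_0$ such that, if $p\ge\max(s^3,p_0)$, $n_\bullet\ge L^2$, and (3.1) holds, then*
$$\mathcal M_{\rm known}\asymp s\log p,\qquad\mathcal M_{\rm unknown}\asymp s\log p+\frac{n_\bullet}{1+J},$$
*and*
$$\sup_{\mathbf X}\inf_{\hat\sigma^2}\sup_{\theta^0\in\Theta_s}\operatorname E\Big(\frac{\hat\sigma^2}{\sigma_0^2}-1\Big)^2\asymp\frac1{1+J}.$$
*Moreover, suppose there are $m\ge L^2$ clusters of size $n$ and the entries of $\mathbf X$ are independent random signs. With probability at least $0.9$ over $\mathbf X$, every predictor has maximal regret $\gtrsim s^2\log p/n$ over $\Theta_s$.*

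*Proof.* See Appendix D. ∎

For equal cluster sizes $n>s$, the rate reduces to $Ln/(n-s)$, which gives Table 1. In that case the plug-in predictor of Theorem 1(b) is already optimal. The final statement shows that the penalty for an unknown variance also appears on ordinary random designs, once $s$ is much larger than $n$.

The theorem also bears on study design. An unknown variance leaves the rate unchanged exactly when $1+J\gtrsim n_\bullet/L$. Subject to (3.1), it suffices to place a fraction $1/L$ of the observations in clusters of size $s^2\log p$, even if all other clusters are singletons. Clusters of size $2s$ would have to hold a constant fraction of the observations.

## 4 Concluding Remarks

With the noise variance known, selecting fixed and random effects costs the same order of regret as selecting fixed effects in an LM. With the variance unknown, there is a second cost, governed by the cluster sizes, and a pairwise restricted likelihood attains the resulting rate.

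Our guarantees concern estimators that search over subsets, and we do not claim that coordinate descent attains them. We have also not determined the sharp rate when $p<s^3$ or when a few clusters dominate $J$.

## Appendix A: Proof of Proposition 1

Fix $S$ with $|S|=s$. For $R\subseteq S$, let $E_R$ be the null space of $\mathbf A_R=\sum_{k\in R}\mathbf A_k$. It consists of the vectors $\mathbf v$ with $\mathbf x_{ik}^\top\mathbf v_i=0$ for all $i$ and all $k\in R$. Call $R$ *degenerate* if $E_R\ne\{\mathbf 0\}$ and $\mathbf y-\mathbf X\boldsymbol\beta\perp E_R$ for some $\boldsymbol\beta$ supported on $S$.

**Criterion.** We show that $l$ is unbounded below on $\{S(\theta)\subseteq S\}$ if and only if some $R$ is degenerate.

If $R$ is degenerate, take that $\boldsymbol\beta$, let $\boldsymbol\tau$ be the indicator of $R$, and send $\sigma^2\to0$. The residual lies in the range of $\mathbf A_R$, so $Q$ stays bounded while $\log\det\boldsymbol\Sigma\to-\infty$. The columns indexed by $R$ are orthogonal to $E_R$, so their coefficients can be taken nonzero, as the hierarchy requires.

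If no $R$ is degenerate, there are $c,\delta>0$ such that each $R$ satisfies one of two alternatives: either $\mathbf A_R\succeq c\mathbf I$, or every residual has a projection onto $E_R$ of norm at least $\delta$. Given $\theta$, let $\lambda\ge\sigma^2$ be the smallest eigenvalue of $\boldsymbol\Sigma$, and take $R=\{k:\tau_k>2\lambda/c\}$. The first alternative would give $\boldsymbol\Sigma\succeq2\lambda\mathbf I$, so the second holds.

The projected residual $\mathbf v$ satisfies $\mathbf v^\top\boldsymbol\Sigma\mathbf v\le c'\lambda\|\mathbf v\|^2$, where $c'=1+2\sum_{k\in S}\|\mathbf A_k\|_2/c$. By Cauchy–Schwarz, $Q\ge\|\mathbf v\|^4/\mathbf v^\top\boldsymbol\Sigma\mathbf v$. Hence $l\ge\delta^2/(c'\lambda)+n_\bullet\log\lambda$, which is bounded below in $\lambda$.

**Dimension Count.** Let $|R|=r$. Almost surely, $\dim E_R=d_r:=\sum_i(n_i-r)_+$, which is positive exactly when $r<n_{\max}$. The other $s-r$ columns almost surely project onto a subspace of $E_R$ of dimension $\min(s-r,d_r)$. Since $\mathbf y$ has a density, $R$ is almost surely degenerate if and only if $r<n_{\max}$ and $s\ge r+d_r$.

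The quantity $r+d_r$ is nonincreasing for $r<n_{\max}$. Its minimum is $n_{\max}-1+m_{\max}$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Preliminary Lemmas

The proof uses four lemmas. The first two bound the restricted likelihood uniformly, and the last two concern the noise variance.

For positive definite $\mathbf U$ and $\mathbf W$, let $\lambda_j$ be the eigenvalues of $\mathbf W^{-1}\mathbf U$, and define
$$D(\mathbf U,\mathbf W)=2\log\det\frac{\mathbf U+\mathbf W}2-\log\det\mathbf U-\log\det\mathbf W=\sum_j\psi(\lambda_j),$$
where $\psi(\lambda)=\log\{(1+\lambda)^2/(4\lambda)\}$. Sra (2016) proves that $\sqrt D$ is a metric on the positive definite matrices. We have $\psi(\lambda)=\psi(1/\lambda)$ and
$$\max(\lambda,1/\lambda)\le4e^{\psi(\lambda)},\qquad(\lambda-1)^2=4\lambda\{e^{\psi(\lambda)}-1\}\le16\psi(\lambda)e^{2\psi(\lambda)}.\tag{B.1}$$

The first lemma follows the bracketing approach of Wong and Shen (1995). Its point is that the number of brackets depends on neither the matrices nor their size.

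**Lemma 1.** *Let $\mathbf P_1,\dots,\mathbf P_d$ be positive semidefinite, and let $\mathcal C$ be the set of positive definite matrices $\sum_kt_k\mathbf P_k$ with all $t_k\ge0$. Let $\mathbf g\sim\mathrm N(\mathbf 0,\mathbf I)$ and $\ell(\mathbf U)=\mathbf g^\top\mathbf U^{-1}\mathbf g+\log\det\mathbf U$. For $x>0$, with probability at least $1-e^{-x}$,*
$$\ell(\mathbf U)-\ell(\mathbf I)\ge\tfrac12D(\mathbf U,\mathbf I)-Cd\log(2d)-4x\quad\text{for all }\mathbf U\in\mathcal C.$$

*Proof.* For any fixed positive definite $\mathbf U$, a Gaussian integral gives $\operatorname E\exp[-\{\ell(\mathbf U)-\ell(\mathbf I)\}/4]=\exp\{-D(\mathbf U,\mathbf I)/4\}$. By Markov's inequality,
$$\Pr[\ell(\mathbf U)-\ell(\mathbf I)\le D(\mathbf U,\mathbf I)-4u]\le e^{-u}.\tag{B.2}$$
We may assume $\|\mathbf P_k\|_2=1$. For integers $r\ge1$, let $\mathcal C_r=\{\mathbf U\in\mathcal C:D(\mathbf U,\mathbf I)\le r\}$.

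*Step 1: multiplicative cells.* By (B.1), members of $\mathcal C_r$ have eigenvalues in $[1/b,b]$, where $b=4e^r$. Their coefficients therefore lie in $[0,b]$. Split this range into $[0,1/(bd)]$ and dyadic intervals, and fix one coefficient vector for each matrix. This divides $\mathcal C_r$ into at most $(Cdr)^d$ cells. Two members $\mathbf U,\mathbf W$ of a cell satisfy $\mathbf U\preceq2\mathbf W+\mathbf I/b\preceq3\mathbf W$.

*Step 2: a net in each cell.* Write $\|\mathbf E\|_{\mathbf W}=\|\mathbf W^{-1/2}\mathbf E\mathbf W^{-1/2}\|_F$. Within a cell, these norms agree up to a factor of three. Since $(\lambda-1)^2\le C\psi(\lambda)$ on $[1/3,3]$, the triangle inequality for $\sqrt D$ gives
$$\|\mathbf U-\mathbf W\|_{\mathbf W}^2\le CD(\mathbf U,\mathbf W)\le4Cr.$$
Each cell thus lies in a Euclidean ball of radius $C\sqrt r$ and dimension at most $d$. A volume argument yields $\mathcal N_r\subseteq\mathcal C_r$ with $\log|\mathcal N_r|\le Cd\log(2dr)$, such that every $\mathbf U\in\mathcal C_r$ has some $\mathbf W\in\mathcal N_r$ with $\|\mathbf U-\mathbf W\|_{\mathbf W}\le1/(2\sqrt d)$.

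*Step 3: linearization.* For such a pair, put $\boldsymbol\Delta=\mathbf W^{-1/2}\mathbf U\mathbf W^{-1/2}-\mathbf I$ and $\mathbf h=\mathbf W^{-1/2}\mathbf g$. Fix a Frobenius-orthonormal basis $\mathbf E_j$ of the span of the matrices $\mathbf W^{-1/2}\mathbf P_k\mathbf W^{-1/2}$. Then $\boldsymbol\Delta$ lies in the convex hull of the at most $2d$ points $\pm\mathbf E_j/2$.

Using $(\mathbf I+\boldsymbol\Delta)^{-1}\succeq\mathbf I-\boldsymbol\Delta$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\ell(\mathbf U)\ge\mathbf h^\top(\mathbf I-\boldsymbol\Delta)\mathbf h+\operatorname{tr}\boldsymbol\Delta+\log\det\mathbf W-\tfrac14.$$
The right-hand side is affine in $\boldsymbol\Delta$, so it is at least its value at some vertex $\mathbf E$. Set $\mathbf W_{\mathbf E}=\mathbf W^{1/2}(\mathbf I-\mathbf E)^{-1}\mathbf W^{1/2}$. The same logarithmic inequality gives $\ell(\mathbf U)\ge\ell(\mathbf W_{\mathbf E})-1/2$. Both $D(\mathbf U,\mathbf W)$ and $D(\mathbf W,\mathbf W_{\mathbf E})$ are at most $C$, so $D(\mathbf W_{\mathbf E},\mathbf I)\ge\frac34D(\mathbf U,\mathbf I)-C$.

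*Step 4: union bound.* For each $r$, apply (B.2) to all the matrices $\mathbf W_{\mathbf E}$ with $u=x+\log(4dr^2|\mathcal N_r|)$. The failure probabilities sum to at most $e^{-x}$. For a given $\mathbf U$, taking $r=\lfloor D(\mathbf U,\mathbf I)\rfloor+1$ gives
$$\ell(\mathbf U)-\ell(\mathbf I)\ge\tfrac34D(\mathbf U,\mathbf I)-Cd\log(2dr)-4x.$$
Finally, $Cd\log(2dr)\le r/4+C'd\log(2d)$ for a universal $C'$. ∎

Let $\mathcal T=\{S(\theta^0)\cup S:|S|\le s\}$, and write
$$D_T(\theta)=D\{\mathbf K_T^\top\boldsymbol\Sigma(\theta)\mathbf K_T,\ \mathbf K_T^\top\boldsymbol\Sigma(\theta^0)\mathbf K_T\}.$$

**Lemma 2.** *There is a random variable $Z\ge0$ with $\Pr[Z>C(L+x)]\le e^{-x}$ for all $x>0$, such that*
$$l_T(\theta)-l_T(\theta^0)\ge\tfrac12D_T(\theta)-Z$$
*for all $T\in\mathcal T$ and all $\theta$ with $S(\theta)\subseteq T$.*

*Proof.* Fix $T$. Let $\mathbf z=\mathbf K_T^\top\mathbf y$ and $\boldsymbol\Omega(\theta)=\mathbf K_T^\top\boldsymbol\Sigma(\theta)\mathbf K_T$, so that $\mathbf z\sim\mathrm N\{\mathbf 0,\boldsymbol\Omega(\theta^0)\}$. Minimizing over $\boldsymbol\beta$ supported on $T$ gives
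$$Q(\theta)\ge\mathbf z^\top\boldsymbol\Omega^{-1}(\theta)\mathbf z.$$
At $\theta^0$, the two sides differ by a chi-squared variable with at most $2s$ degrees of freedom. It exceeds $C(s+u)$ with probability at most $e^{-u}$.

After whitening by $\boldsymbol\Omega(\theta^0)$, the matrices $\boldsymbol\Omega(\theta)$ lie in a cone with at most $2s+1$ generators. Lemma 1 therefore gives the claimed inequality for this $T$, with $C\{s\log(2s)+u\}$ in place of $Z$ and probability at least $1-2e^{-u}$. (If $\mathbf K_T$ is empty, the chi-squared bound suffices.) A union bound over the at most $(p+1)^s$ sets $T$ completes the proof. ∎

**Lemma 3.** *Suppose $\nu\ge4s$. For $\theta\in\Theta_s$ and $T=S(\theta)\cup S(\theta^0)$, it holds $\psi(\sigma^2/\sigma_0^2)\le2D_T(\theta)/\nu$.*

*Proof.* By symmetry, assume $\sigma^2\ge\sigma_0^2$. Consider the vectors $\mathbf v$ with $\mathbf X_T^\top\mathbf v=\mathbf 0$ and $\mathbf x_{ik}^\top\mathbf v_i=0$ for all $i$ and all $k\in\operatorname{Supp}(\boldsymbol\tau^0)$. They form a subspace of the range of $\mathbf K_T$ of dimension at least $\nu-2s\ge\nu/2$. On this subspace,
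$$\mathbf v^\top\boldsymbol\Sigma(\theta^0)\mathbf v=\sigma_0^2\|\mathbf v\|^2,\qquad\mathbf v^\top\boldsymbol\Sigma(\theta)\mathbf v\ge\sigma^2\|\mathbf v\|^2.$$
By the Courant–Fischer theorem, at least $\nu/2$ of the eigenvalues defining $D_T(\theta)$ are at least $\sigma^2/\sigma_0^2$. The result follows because $\psi$ is nonnegative everywhere and increasing on $[1,\infty)$. ∎

**Lemma 4.** *If $J>0$ and (3.1) holds, then for all $x>0$,*
$$\Pr\big[|\tilde\sigma^2/\sigma_0^2-1|>C(1+x)/\sqrt J\big]\le5e^{-x}.$$

*Proof.* Take $\sigma_0^2=1$, and restrict all sums to clusters with $n_i>s$. For these clusters $w_i^2\le J_i$, so their largest weight satisfies $\bar w\le\sqrt J/L$. Write $\boldsymbol\Pi_{iR}^\perp=\mathbf I-\boldsymbol\Pi_{iR}$. The sum in (2.2) equals $F_R+H_R$, where
$$F_R=\sum_iw_i\|\boldsymbol\Pi_{iR}^\perp\boldsymbol\varepsilon_i\|^2,\qquad H_R=b_R+2\sum_iw_i\boldsymbol\varepsilon_i^\top\boldsymbol\Pi_{iR}^\perp\boldsymbol\eta_i,\qquad b_R=\sum_iw_i\|\boldsymbol\Pi_{iR}^\perp\boldsymbol\eta_i\|^2.$$

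Given $\boldsymbol\eta$, the variable $H_R$ is Gaussian with mean $b_R$ and variance at most $4\bar wb_R$. Hence $H_R\ge b_R-\sqrt{8\bar wb_Ru}\ge-2\bar wu$ with probability at least $1-e^{-u}$. There are at most $e^L$ sets $R$, and $H_R=0$ when $R\supseteq S(\theta^0)$. With probability at least $1-e^{-x}$, therefore,
$$J|\tilde\sigma^2-1|\le\max_R|F_R-J|+2\bar w(L+x).$$

Next, decompose
$$F_R-J=\sum_{n_i>2s}w_i(\|\boldsymbol\varepsilon_i\|^2-n_i)+\Big\{\sum_{n_i\le2s}w_i(\|\boldsymbol\Pi_{iR}^\perp\boldsymbol\varepsilon_i\|^2-\nu_i)-\sum_{n_i>2s}w_i(\|\boldsymbol\Pi_{iR}\boldsymbol\varepsilon_i\|^2-s)\Big\}.$$
Both terms are centered quadratic forms whose matrices have spectral norm at most $\bar w$. The first does not depend on $R$, and its squared Frobenius norm is at most $2J$. For the second, $n_i\min(s,\nu_i)\le2s\nu_i$ bounds the squared Frobenius norm by
$$\sum_iw_i^2\min(s,\nu_i)\le\sum_iw_i\frac{n_i\min(s,\nu_i)}{sL}\le\frac{2J}L.$$

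By the Hanson–Wright inequality (Rudelson and Vershynin 2013), a centered Gaussian quadratic form with matrix $\mathbf A$ exceeds $C(\|\mathbf A\|_F\sqrt u+\|\mathbf A\|_2u)$ in magnitude with probability at most $2e^{-u}$. Apply this with $u=x$ to the first term, and with $u=L+x$ and a union bound to the second. Every resulting term is at most $C(1+x)\sqrt J$. ∎

### B.2 Proof of Main Result

Let $T=S(\hat\theta)\cup S(\theta^0)$, $D=D_T(\hat\theta)$, and $\kappa=\hat\sigma^2/\sigma_0^2$. Take $C_0\ge16$.

**Likelihood Comparison.** We first show
$$l_T(\hat\theta)-l_T(\theta^0)\le Z+\Lambda+D/4,\tag{B.3}$$
where $\Lambda=1$ for the pairwise estimator and $\Lambda=2s\log(4+4\|\boldsymbol\gamma^0\|_1)$ when $l(\hat\theta)\le l(\theta^0)$.

For the pairwise estimator, Lemma 2 gives $\Upsilon(\theta^0)\le Z$. The left-hand side of (B.3) is then at most $\Upsilon(\hat\theta)\le Z+1$.

In the other case, $l(\theta)-l_T(\theta)$ is the log determinant of a Schur complement of $\boldsymbol\Sigma(\theta)$, of order $\operatorname{rank}\mathbf X_T\le2s$. Its eigenvalues lie between $\sigma^2$ and $\sigma^2(1+\|\boldsymbol\gamma\|_1)$, because $\|\mathbf A_k\|_2\le1$. By (B.1),
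$$l_T(\hat\theta)-l_T(\theta^0)\le2s\log(1+\|\boldsymbol\gamma^0\|_1)+2s\{\psi(\kappa)+\log4\}.$$
If $\sigma^2$ is known, then $\psi(\kappa)=0$. Otherwise Lemma 3 gives $2s\psi(\kappa)\le D/4$. This proves (B.3).

Combining (B.3) with Lemma 2 yields $D\le8Z+4\Lambda$.

**From Likelihood to Prediction.** Let $\bar\theta=(\hat\theta+\theta^0)/2$, which satisfies $S(\bar\theta)\subseteq T$. Define $G=Q(\hat\theta)+Q(\theta^0)-2Q(\bar\theta)$. Since $\boldsymbol\Sigma$ is linear in $\theta$,
$$G=\{l_T(\hat\theta)-l_T(\theta^0)\}-2\{l_T(\bar\theta)-l_T(\theta^0)\}+D\lesssim Z+\Lambda,$$
where we apply Lemma 2 at $\bar\theta$.

Write $\hat{\mathbf a}$, $\mathbf a^0$, and $\bar{\mathbf a}$ for the values of $\mathbf a$ at the three parameters. Expanding the squares verifies the identity
$$G=(\hat{\mathbf a}-\bar{\mathbf a})^\top\boldsymbol\Sigma(\hat\theta)(\hat{\mathbf a}-\bar{\mathbf a})+(\mathbf a^0-\bar{\mathbf a})^\top\boldsymbol\Sigma(\theta^0)(\mathbf a^0-\bar{\mathbf a}).$$
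Since $\boldsymbol\Sigma(\theta)\succeq\sigma^2\mathbf I$, the triangle and Cauchy–Schwarz inequalities give
$$\|\hat{\mathbf a}-\mathbf a^0\|^2\le(\hat\sigma^{-2}+\sigma_0^{-2})G.$$
Also $\sigma_0^2\|\mathbf a^0\|^2\le Q(\theta^0)\sim\chi^2_{n_\bullet}$. For any multiplier $\kappa'\ge0$, it follows that
$$\frac{\|\mathbf y-\kappa'\sigma_0^2\hat{\mathbf a}-\boldsymbol\eta(\theta^0)\|^2}{\sigma_0^2}\le2\kappa'^2\Big(1+\frac1\kappa\Big)G+2(\kappa'-1)^2Q(\theta^0).\tag{B.4}$$

**Expectations.** For (a), take $\kappa'=\kappa=1$. The regret is at most $4\operatorname EG\lesssim L+\Lambda$.

For (b), take $\kappa'=\kappa$. By (B.1) and Lemma 3, the right-hand side of (B.4) is at most
$$Ce^{4D/\nu}\{G+DQ(\theta^0)/\nu\}.$$
If $C_0$ is large enough, the tail bound on $Z$ gives $\operatorname Ee^{12D/\nu}\le C$. The third moments of $G$ and $D$ are at most $C(L+\Lambda)^3$. Hölder's inequality and $\nu\le n_\bullet$ then bound the regret by $C(L+\Lambda)n_\bullet/\nu$.

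For (c), take $\kappa'=\tilde\sigma^2/\sigma_0^2$ and use $1/\kappa\le4e^{2D/\nu}$. Every positive $J_i$ is at least $1/L$, so (3.1) gives $J\ge1$. Lemma 4 then gives $\operatorname E\kappa'^6\le C$ and $\operatorname E(\kappa'-1)^4\le C/J^2$. Hölder's inequality in (B.4) bounds the regret by $C(L+\Lambda+n_\bullet/J)$. ∎

## Appendix C: Proof of Proposition 2

We use a small-ball bound here and in Appendix D. If $\mathbf z$ is centered Gaussian with $\operatorname E\|\mathbf z\|^2=\mu>0$, then $\operatorname Ee^{-t\|\mathbf z\|^2}\le(1+2t\mu)^{-1/2}$. Markov's inequality with $t=50/\mu$ gives
$$\Pr[\|\mathbf z\|^2\le\mu/100]\le1/6.\tag{C.1}$$

First consider one predictor and singleton clusters $i=0,\dots,M$. Set $x_0^2=3e^{40M}$, $x_1=\dots=x_M=1$, and $\beta^0=\gamma^0=\sigma_0^2=1$. At $(\beta,\gamma)=(y_0/x_0,0)$, the objective equals $\sum_{i\ge1}(y_i-y_0/x_0)^2$. Its mean is at most $4M$, so it is at most $40M$ with probability at least $0.9$.

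Every point with $\gamma\ge1/3$ has $l\ge\log(1+x_0^2/3)>40M$. On the above event, therefore, $\hat\gamma<1/3$.

For $i\ge1$, the fitted predictor is then a common affine function of $y_i$ with slope $\hat\gamma/(1+\hat\gamma)<1/4$. The best predictor has slope $1/2$. Their squared distance is at least $\sum_{i\ge1}(y_i-\bar y)^2/16$, where $\bar y$ is the average of $y_1,\dots,y_M$. The sum has mean $2(M-1)\ge M$, so (C.1) shows that the regret is $\gtrsim M$.

Now place $s$ copies of this design on disjoint sets of clusters. The likelihood separates and the regrets add. Rescaling the columns to unit norm leaves the predictions unchanged and makes $\gamma_k^0=x_0^2+M$. Hence $\log(1+\|\boldsymbol\gamma^0\|_1)\asymp M$. ∎

## Appendix D: Proof of Theorem 2

**Upper Bounds.** Theorem 1(a) bounds $\mathcal M_{\rm known}$. If $J>0$, condition (3.1) forces at least $L^2$ clusters to have $\nu_i\ge1$. Hence $\nu\ge C_0L$ for large $p_0$, and Theorem 1(c) and Lemma 4 apply. If $J=0$, use $\hat{\boldsymbol\eta}=\mathbf y$ and $\hat\sigma^2=0$.

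**Lower Bound for Known Variance.** Take $\boldsymbol\tau^0=\mathbf 0$. Raskutti et al. (2011) show that the minimax prediction error over $s$-sparse LMs is $\gtrsim\sigma^2s\log(p/s)$ whenever the largest and smallest $2s$-sparse singular values of $\mathbf X$ have a bounded ratio. A Gaussian matrix has this property with positive probability, since $n_\bullet\ge L^2\ge CL$. Thus $\mathcal M_{\rm unknown}\ge\mathcal M_{\rm known}\gtrsim L$.

For the remaining bounds, we move a little variance from the noise into random effects on an unknown subset. Preserving the total variance is a device of Ingster et al. (2010) and Verzelen (2012), and the chi-squared calculation resembles that of Berthet and Rigollet (2013). The main task is to find designs on which $s$ random effects imitate noise closely enough.

**Design.** Form $s$ groups of $N=\lfloor p/s\rfloor$ columns, leaving any others unused. Generate all the vectors $\mathbf x_{ik}$ independently. For a column in group $g$, use the following rules, where $\mathbf e_j$ is a coordinate vector.

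1. If $n_i\le s$, take $\mathbf x_{ik}=\mathbf e_g$ for $g\le n_i$, and zero otherwise. Put $v_i=0$.
2. If $s<n_i\le2s$, divide the $s$ groups into $\nu_i$ classes of sizes $q_h\ge s/(2\nu_i)$. For $g$ in class $h$, take $\mathbf x_{ik}=\mathbf e_g\pm q_h^{-1/2}\mathbf e_{s+h}$ with a random sign. Put $v_i=4\nu_i/s$.
3. If $2s<n_i\le sL$, take independent entries $\pm s^{-1/2}$ with random signs. Put $v_i=n_i^2/s^2$.
4. If $n_i>sL$, take $\mathbf x_{ik}=\mathbf 0$.

For a set $S$ containing one column from each group, define
$$\mathbf B_{iS}=\sum_{k\in S}\mathbf x_{ik}\mathbf x_{ik}^\top-\mathbf I.$$
In cases 1–3, this matrix has trace zero. It is also the sum of the $s$ independent centered matrices $\mathbf x_{ik}\mathbf x_{ik}^\top-\operatorname E\mathbf x_{ik}\mathbf x_{ik}^\top$, each with squared Frobenius norm at most $v_i$. Hence, with $H=|S\cap S'|$,
$$\|\mathbf B_{iS}\|_F^2\le s^2v_i,\qquad\operatorname E\|\mathbf B_{iS}\|_F^4\le3s^2v_i^2,\qquad\operatorname E\operatorname{tr}(\mathbf B_{iS}\mathbf B_{iS'})\le Hv_i.\tag{D.1}$$
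In these three cases $v_i\le4J_i\log p$. Together with (3.1), this gives
$$\sum_iv_i\le4J\log p,\qquad s^2v_i\le4J/\log p.\tag{D.2}$$
In case 4, $\mathbf B_{iS}=-\mathbf I$ and $n_i\le2J_i$.

**Two Hypotheses.** Set $\epsilon^2=1/\{100(1+J)\}$ and $\boldsymbol\beta=\mathbf 0$. Under $P_0$, take $\sigma^2=1$ and $\boldsymbol\tau=\mathbf 0$. Under $P_S$, take $\sigma^2=1-\epsilon$ and $\tau_k=\epsilon1\{k\in S\}$, so that cluster $i$ has covariance $\mathbf I+\epsilon\mathbf B_{iS}$.

Let $\bar P$ be the average of $P_S$ over all such $S$. By (D.1) and (D.2), $\epsilon\|\mathbf B_{iS}\|_2<1$, and a Gaussian integral gives
$$1+\chi^2(\bar P,P_0)=\operatorname E_{S,S'}\prod_i\det(\mathbf I-\epsilon^2\mathbf B_{iS}\mathbf B_{iS'})^{-1/2},$$
where $S$ and $S'$ are independent and uniform.

The case 4 factors multiply to at most $e^{2\epsilon^2J}\le e^{0.02}$. In the other cases, let $\omega=\epsilon^2\|\mathbf B_{iS}\|_F\|\mathbf B_{iS'}\|_F\le0.04$. By the power series for the log determinant, the logarithm of the factor is at most $\omega$ in magnitude, and it differs from $\frac12\epsilon^2\operatorname{tr}(\mathbf B_{iS}\mathbf B_{iS'})$ by at most $\omega^2/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$ and (D.1), the expectation of the factor over the design is at most
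$$\exp\big(\tfrac12\epsilon^2Hv_i+5\epsilon^4s^2v_i^2\big).$$

The clusters are independent, and $H\sim\operatorname{Bin}(s,1/N)$ with $s/N\le2p^{-1/3}$. By (D.2),
$$1+\operatorname E_{\mathbf X}\chi^2(\bar P,P_0)\le e^{0.028}\operatorname Ep^{H/50}\le\exp\big(0.028+2p^{1/50-1/3}\big)\le1.1$$
for large $p_0$. With probability at least $0.9$ over the design, therefore, $\chi^2(\bar P,P_0)\le1$. Fix such a design. The total variation distance is at most $1/2$, so every test of $P_0$ against $\bar P$ has error probabilities summing to at least $1/2$.

**Noise Variance.** Suppose $\hat\sigma^2$ has maximal risk $\rho$. By Markov's inequality, the test $\hat\sigma^2<1-\epsilon/2$ has error sum at most $8\rho/\epsilon^2$. Hence $\rho\gtrsim1/(1+J)$.

**Regret.** Let $n'$ be the number of observations in cases 1–3. If $n'<n_\bullet/2$, then $J\ge n_\bullet/4$, and the lower bound $L$ already suffices. So assume $n'\ge n_\bullet/2$, and put $\mu=\epsilon^2n'$.

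Under $P_0$, the best predictor is zero. Under $P_S$, it is centered Gaussian. Its covariance in cluster $i$ has eigenvalues $\epsilon^2z^2/(1-\epsilon+\epsilon z)$, where $z$ ranges over the eigenvalues of $\mathbf I+\mathbf B_{iS}$. This function is convex for $z\ge0$, and those eigenvalues average one in cases 1–3. By Jensen's inequality, the best predictor has mean squared norm at least $\mu$. By (C.1), its squared norm exceeds $\mu/100$ with probability at least $5/6$.

Suppose $\hat{\boldsymbol\eta}$ has maximal regret $\rho$. The triangle and Markov inequalities show that the test $\|\hat{\boldsymbol\eta}\|^2>\mu/400$ has error sum at most $1/6+800\rho/\mu$. Therefore
$$\rho\ge\frac\mu{2400}\gtrsim\frac{n_\bullet}{1+J}.$$

**Random Sign Designs.** Generate every cluster as in case 3, noting that the scale of the design does not affect the minimax regret. Replace $J_i$ by $n^2/(sL)$ and $J$ by $mn^2/(sL)$. Since $m\ge L^2$, we have $J\ge1$, and (D.2) continues to hold. The preceding argument applies with $n'=mn$. It gives maximal regret $\gtrsim mn/J=s^2\log p/n$ with probability at least $0.9$ over the design. ∎
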